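\documentclass[preprint]{elsarticle}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nt}{\mathsf{n}}
\newcommand{\df}{\mathsf{d}^m_n}
\newcommand{\att}[1]{\overline{#1}}
\newcommand{\stb}{\mathit{stb}}
\newcommand{\prf}{\mathit{prf}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\begin{frontmatter}

\title{On the Number of Graded Extensions in Abstract Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper determines how many extensions a finite argumentation framework can have under the graded stable and preferred semantics of Grossi and Modgil. It proceeds in three steps. First, it introduces a random process which accepts arguments one at a time, and bounds from below the probability that the process agrees with a given extension. Second, it proves that, when the three grading parameters $\ell,m,n$ all equal $k$, a framework with $N$ arguments has at most $\max_r\binom{r}{k}^{N/r}$ stable or preferred extensions. This holds for every $k$ and every attack relation, with equality exactly for disjoint unions of cliques of one particular order, which is $2k+\frac12\ln k+O(1)$. The case $k=1$ is the Moon--Moser bound $3^{N/3}$. Third, it shows that for $m\le\ell\le n$, with $g=n-m+1$ fixed and $n\to\infty$, the best possible base of the exponential is $2-g^2\ln n/(2n)+O(1/n)$.
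\end{abstract}

\end{frontmatter}

\section{Introduction}

In Dung's theory of abstract argumentation \cite{dung}, a debate is a directed graph of arguments and attacks, and a semantics selects the sets of arguments, or extensions, that a rational agent may endorse. The number of extensions measures how much room for rational disagreement a debate leaves. It also limits how fast the extensions can be listed, and how many alternatives a framework of a given size can represent. For Dung's stable and preferred semantics the worst case is known. A framework with $N$ arguments has at most $3^{N/3}$ extensions, and disjoint triangles of mutual attacks attain this number \cite{baumann,dunne}. Both results rest on the theorem of Moon and Moser on maximal independent sets \cite{moon}.

\paragraph{Context: tolerance and disagreement}
Grossi and Modgil \cite{gm} have graded Dung's semantics by three positive integers. A member of an extension must have fewer than $\ell$ attackers inside it, and fewer than $m$ unanswered attackers, where an attacker counts as answered once $n$ members attack it. Dung's theory is the case $\ell=m=n=1$. We ask how much additional disagreement this tolerance makes possible.

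\begin{example}\label{ex:rivals}
Five experts offer rival explanations of an accident, each attacking the other four. An agent who tolerates no conflict picks one explanation, in five possible ways. An agent who rejects an explanation only when two accepted ones attack it ($\ell=m=n=2$) picks two, in ten possible ways. Three unrelated debates of this kind involve $15$ arguments and leave the second agent $1000$ options. No framework of that size leaves the first agent more than $3^5=243$.
\end{example}

The classical proof does not carry over. It begins by making all attacks symmetric, which does not affect Dung's conflict-freeness. Graded conflict-freeness does depend on direction: in the framework $y\leftarrow x\rightarrow z$ the second agent accepts all three arguments, which is impossible once the attacks are mutual.

\paragraph{Paper Contribution}
Let $c_k=\max_{r\ge k}\binom rk^{1/r}$, where $r$ ranges over the integers.
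{\em First}, we develop a counting method for arbitrary directed attack graphs, based on a random process of acceptance.
{\em Second}, we prove that for every $k$ a framework with $N$ arguments has at most $c_k^N$ preferred extensions, and hence at most $c_k^N$ stable ones, at grade $\ell=m=n=k$. Equality holds exactly for disjoint unions of cliques whose order $r_k$ attains the maximum in $c_k$ (Theorem \ref{thm:main}). The first orders are $3,5,7,9$, but this pattern is misleading: $r_k-2k$ is unbounded.
{\em Third}, we let the parameters differ, subject to $m\le\ell\le n$, a constraint that entails no loss of generality for stable extensions. The bound $c_m^N$ still holds. For each fixed $g=n-m+1$, the optimal base is $2-g^2\ln n/(2n)+O(1/n)$ as $n\to\infty$, and it is approached by frameworks built from $g$-fold products of cliques (Theorem \ref{thm:gap}).

\paragraph{Outline of the paper}
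\fbox{Part 1} sets up the tools. Section \ref{sec:prelim} recalls graded semantics and Section \ref{sec:process} develops the counting method.
\fbox{Part 2} contains the results: the exact bound in Section \ref{sec:exact} and the case of distinct parameters in Section \ref{sec:gap}.
\fbox{Part 3} compares them with earlier work (Section \ref{sec:related}) and lists what remains open (Section \ref{sec:end}).

\section{Preliminaries: Graded Argumentation}\label{sec:prelim}

This section fixes notation and collects two elementary facts. Their proofs are in the Appendix.

\subsection{Basic Definitions}

An {\em argumentation framework} ($AF$) is a pair $\Delta=\langle\A,\to\rangle$ with ${\to}\subseteq\A^2$. All frameworks in this paper are finite, and $N$ always denotes $|\A|$. Self-attacks are allowed unless we say otherwise. We write $\att{x}=\{y\mid y\to x\}$.

\begin{definition}[Graded extensions \cite{gm}]
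For positive integers $\ell,m,n$ and $X\subseteq\A$, let
\[
\nt_\ell(X)=\{x\in\A : |\att{x}\cap X|<\ell\},\qquad \df(X)=\nt_m(\nt_n(X)).
\]
The set $X$ is {\em $\ell$-conflict-free} if $X\subseteq\nt_\ell(X)$. An $\ell$-conflict-free set $X$ is {\em $\ell mn$-admissible} if $X\subseteq\df(X)$, {\em $\ell mn$-complete} if $X=\df(X)$, and {\em $\ell mn$-stable} if $X=\nt_m(X)=\nt_n(X)$. The {\em $\ell mn$-preferred} extensions are the $\subseteq$-maximal $\ell mn$-complete ones. The sets of stable and preferred extensions are denoted $\stb_{\ell mn}(\Delta)$ and $\prf_{\ell mn}(\Delta)$.
\end{definition}

The function $\nt_\ell$ is antitonic in $X$ and grows with $\ell$, and $\df$ is monotonic. We work in the range $m\le\ell\le n$, for which Tan, Zhu and Zhang \cite[Lemma 3]{tan} establish the graded form of Dung's fundamental lemma. Every graded stable semantics is represented in this range:

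\begin{fact}\label{fact:stable}
(i) Let $\mu=\min(\ell,m,n)$ and $\nu=\max(m,n)$. A set $X$ is $\ell mn$-stable iff its members have fewer than $\mu$ attackers in $X$ and its non-members have at least $\nu$. Hence $\stb_{\ell mn}(\Delta)=\stb_{\mu\mu\nu}(\Delta)$.
(ii) If $m\le\ell\le n$, then $\stb_{\ell mn}(\Delta)\subseteq\prf_{\ell mn}(\Delta)$.
\end{fact}

\subsection{Cliques}

The {\em clique} $K_r$ consists of $r$ arguments, each attacking all the others but not itself. For $r\ge k$, its $kkk$-stable extensions are its $k$-element subsets. Numbers of extensions multiply under disjoint union, so a union of copies of $K_r$ has $\binom rk^{N/r}$ of them. This explains the constant $c_k$.

\begin{fact}\label{fact:constants}
For every $k\ge1$, the maximum defining $c_k$ is attained at a unique integer $r_k$, and
\[
1<c_k<c_{k+1}<2,\qquad r_k\ge 2k+1,\qquad r_k\le\frac{kc_k}{c_k-1}\le r_k+1 .
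\]
\end{fact}

Table \ref{table:constants} lists some values.

\begin{table}[t]
\centering
\begin{tabular}{lcccccc}
\hline
$k$   & 1 & 2 & 3 & 4 & 11 & 12\\
$r_k$ & 3 & 5 & 7 & 9 & 23 & 26\\
$c_k$ & 1.442 & 1.585 & 1.662 & 1.711 & 1.847 & 1.856\\
\hline
\end{tabular}
\caption{Optimal clique orders and (rounded) bases.}
\label{table:constants}
\end{table}

\section{Counting by Random Acceptance}\label{sec:process}

\subsection{Introducing Random Acceptance: Intuitions}

Picture an agent who reconsiders each argument at random moments and never retracts an acceptance. The more attackers of an argument she has accepted, the less inclined she is to accept it. She cannot end up agreeing with two extensions that contradict each other. So if she agrees with each preferred extension with probability at least $c^{-N}$, there are at most $c^N$ of them.

We will bound this probability by a product with one factor per argument. The factor of $x$ depends only on the status of $x$ and on a count of its attackers. The rest of the attack graph drops out.

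\subsection{From Extensions to Labellings}

A {\em labelling} is a pair $(I,O)$ of disjoint sets of arguments, those that are `in' and those that are `out' (cf.\ \cite{caminada}). Two labellings $(I,O)$ and $(I',O')$ {\em clash} if $I\cap O'\neq\emptyset$ or $I'\cap O\neq\emptyset$. A {\em clashing family} is a set of pairwise clashing labellings.

\begin{lemma}\label{lem:labels}
Let $m\le\ell\le n$. The pairs $(I,O)=(X,\A\setminus\nt_n(X))$, for $X\in\prf_{\ell mn}(\Delta)$, form a clashing family, and each satisfies
\begin{equation}\label{eq:legal}
|\att{x}\setminus O|<m\ \text{ for } x\in I,\qquad |\att{x}\cap I|\ge n\ \text{ for } x\in O.
\end{equation}
Condition \eqref{eq:legal} remains true when all self-attacks are deleted.
\end{lemma}

\begin{proof}
The sets $I$ and $O$ are disjoint because $X\subseteq\nt_\ell(X)\subseteq\nt_n(X)$. Condition \eqref{eq:legal} follows from $X=\df(X)$ and the definition of $O$. Deleting self-attacks does not increase the first count and does not change the second.

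Suppose $(X,O)$ and $(X',O')$ do not clash. Then $Z=X\cup X'$ avoids $O\cup O'$, so it is $m$-conflict-free by \eqref{eq:legal}. By monotonicity of $\df$ it is $mmn$-admissible. This property is preserved by $\df$ (cf.\ \cite{gm,tan}). Indeed, applying $\nt_m$ to $Z\subseteq\nt_n(Z)$ gives $\df(Z)\subseteq\nt_m(Z)\subseteq\nt_n(Z)$, and applying it once more gives $\df(Z)\subseteq\nt_m(\df(Z))$. Iterating $\df$ from $Z$ therefore leads to an $m$-conflict-free fixpoint. This is an $\ell mn$-complete extension containing $X$ and $X'$, so $X=X'$ by maximality.
\end{proof}

\subsection{The Acceptance Process}

\begin{definition}[Acceptance process]
A {\em rate} is a function $\lambda:[0,\infty)\times\{0,1,2,\ldots\}\to[0,1]$ which is continuous in its first argument and non-increasing in its second. Take an $AF$ without self-attacks and a rate $\lambda_x$ for each argument $x$. Give the arguments independent Poisson clocks of intensity $1$. Initially nothing is accepted. If the clock of an unaccepted argument $x$ rings at time $t$, and $i$ attackers of $x$ have been accepted, then $x$ is accepted, for good, with probability $\lambda_x(t,i)$. The {\em outcome} is the set $Z$ of arguments that are ever accepted.
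\end{definition}

Let $\phi(u)=u-1-\ln u$, with $\phi(0)=\infty$. This function is non-negative and strictly decreasing on $[0,1]$. Let $B_{j,t}$ be a binomial random variable with parameters $j$ and $1-e^{-t}$. It counts how many of $j$ given clocks have rung before time $t$.

\begin{definition}[Costs]
For a rate $\lambda$, define
\[
\In(j)=\int_0^\infty e^{-t}\,\E\,\phi(\lambda(t,B_{j,t}))\,dt,\qquad
\Out(j)=\int_0^\infty \E\,\lambda(t,B_{j,t})\,dt .
\]
Using the rate $\lambda_x$, let $\cost_x(I,O)$ be $\In(|\att{x}\setminus O|)$ if $x\in I$, $\Out(|\att{x}\cap I|)$ if $x\in O$, and $0$ otherwise.
\end{definition}

Costs lie in $[0,\infty]$. As rates are non-increasing in $i$, the function $\In$ is non-decreasing and $\Out$ is non-increasing.

\begin{lemma}\label{lem:process}
For every labelling $(I,O)$,
\[
\Pr[\,I\subseteq Z\text{ and }Z\cap O=\emptyset\,]\ \ge\ \exp\Big(-\sum_{x\in\A}\cost_x(I,O)\Big).
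\]
\end{lemma}

\begin{proof}
We may assume that the costs are finite. Let $\tau_x\in(0,\infty]$ be the time at which $x$ is accepted, and put $h_x(t)=\lambda_x(t,|\{y\in\att{x}:\tau_y<t\}|)$.

\fbox{First}, we compare the process with a steered one. Equip $(0,\infty]$ with Lebesgue measure plus a unit mass at $\infty$. The vector $\tau$ has density
\[
p(\tau)=\prod_{x:\,\tau_x<\infty}h_x(\tau_x)\ \prod_{x\in\A}\exp\Big(-\int_0^{\tau_x}h_x(t)\,dt\Big).
\]
Here the first product collects the rates of the successive acceptances, and the second accounts for no acceptance occurring at any other time. In the steered process, members of $I$ have rate $1$, members of $O$ have rate $0$, and all other rates are unchanged. Its density $q$ is given by the same formula with these rates, and its outcome almost surely contains $I$ and avoids $O$. By Jensen's inequality, the probability in the lemma is thus at least $\E_q[p/q]\ge\exp(-\E_q\ln(q/p))$. The factors of the unlabelled arguments cancel, so $q$-almost surely
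\[
\ln\frac qp=\sum_{x\in I}\Big(-\ln h_x(\tau_x)+\int_0^{\tau_x}(h_x(t)-1)\,dt\Big)+\sum_{x\in O}\int_0^\infty h_x(t)\,dt .
\]

\fbox{Second}, we show that the term of each $x$ has expectation at most $\cost_x(I,O)$ in the steered process.

Let $x\in O$. Members of $I$ are accepted at their first ring. So the number of attackers of $x$ accepted before $t$ is at least the number of clocks in $\att{x}\cap I$ that have rung. Hence $\E_q h_x(t)\le\E\,\lambda_x(t,B_{j,t})$ for $j=|\att{x}\cap I|$, and we integrate over $t$.

Let $x\in I$. Then $\tau_x$ is the first ring of the clock of $x$. Its density at $t$ and the probability of $\tau_x>t$ both equal $e^{-t}$. Moreover, $h_x(t)$ has the same distribution given $\tau_x=t$ as given $\tau_x>t$. The term of $x$ therefore has expectation
\[
\int_0^\infty e^{-t}\,\E_q[\phi(h_x(t))\mid\tau_x>t]\,dt .
\]
The number of attackers of $x$ accepted before $t$ is at most the number of clocks in $\att{x}\setminus O$ that have rung. These clocks are independent of $\tau_x$, since $x\notin\att{x}$. As $\phi$ is decreasing, the integral is at most $\In(|\att{x}\setminus O|)$.
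\end{proof}

\begin{corollary}\label{cor:count}
Let $(I,O)$ be drawn uniformly from a non-empty clashing family $\F$. For any choice of rates, $\ln|\F|\le\sum_{x\in\A}\E\,\cost_x(I,O)$.
\end{corollary}

\begin{proof}
The events in Lemma \ref{lem:process} are disjoint for clashing labellings. Hence $|\F|\cdot\E\exp(-\sum_x\cost_x)\le1$, and Jensen's inequality gives the claim.
\end{proof}

\subsection{Clique Rates}

Take a uniformly random $a$-element subset of $K_{a+b}$, and suppose that $i<a$ given arguments belong to it. Any other argument then belongs to it with probability $(a-i)/(a-i+b)$. We use this probability as a rate, and allow $b$ to be real.

\begin{definition}[Clique rates]
For an integer $a\ge1$ and a real $b>0$, let $\lambda^{a,b}(t,i)=\frac{a-i}{a-i+b}$ if $i<a$, and $\lambda^{a,b}(t,i)=0$ otherwise. For this rate write $\alpha=\In(a-1)$ and $\beta=\Out(a)$. Let also
\[
L(b)=\ln\binom{a+b}{a}=\sum_{\rho=1}^a\ln\frac{\rho+b}{\rho}.
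\]
\end{definition}

\begin{fact}\label{fact:costs}
For the rate $\lambda^{a,b}$,
\begin{align*}
\In(j)&=\frac1{j+1}\sum_{\rho=a-j}^a\phi\Big(\frac{\rho}{\rho+b}\Big) && (0\le j<a),\\
\Out(j)&=\sum_{\rho=1}^a\frac{\rho}{(\rho+j-a)(\rho+b)} && (j\ge a).
\end{align*}
On these ranges both are positive, $\In$ is strictly increasing and $\Out$ is strictly decreasing. Moreover $\beta=\sum_{\rho=1}^a\frac1{\rho+b}=L'(b)$ and $a\alpha+b\beta=L(b)$.
\end{fact}

\begin{proof}
Substituting $z=e^{-t}$ yields the beta integrals
\begin{equation}\label{eq:beta}
\int_0^\infty e^{-t}\Pr[B_{j,t}=i]\,dt=\frac1{j+1},\qquad \int_0^\infty\Pr[B_{j,t}=i]\,dt=\frac1{j-i},
\end{equation}
for $i\le j$ and $i<j$ respectively. Putting $\rho=a-i$ gives the two formulae, from which positivity and monotonicity can be read off. The last identity is the sum over $\rho$ of $\phi(\frac\rho{\rho+b})=\ln\frac{\rho+b}\rho-\frac b{\rho+b}$.
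\end{proof}

This already bounds the number of stable extensions of a given size.

\begin{proposition}\label{prop:size}
For $0<s<N$, an $AF$ has at most $\binom{kN/s}{k}^{s/k}$ $kkk$-stable extensions of size $s$. The bound is attained whenever $s/k$ and $kN/s$ are integers.
\end{proposition}

\begin{proof}
By Fact \ref{fact:stable} and Lemma \ref{lem:labels}, the labellings $(X,\A\setminus X)$ of these extensions clash, and satisfy \eqref{eq:legal} after self-attacks are deleted. Give every argument the rate $\lambda^{k,b}$ with $b=k(N-s)/s$. Each labelling has total cost at most $s\alpha+(N-s)\beta=\frac skL(b)$, and Corollary \ref{cor:count} applies. For equality, take $s/k$ copies of $K_{kN/s}$.
\end{proof}

\section{The Maximal Number of Graded Extensions}\label{sec:exact}

Choosing $b$ so that $\alpha=\beta$ would give a bound whose base is the maximum of $\binom rk^{1/r}$ over the {\em reals}. For $k=1$ this is $e^{1/e}$ instead of $3^{1/3}$. To obtain the exact base we use two values of $b$, one for arguments with few attackers and one for arguments with many. An induction then shows that no argument pays the larger of $\alpha$ and $\beta$ too often.

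\subsection{Calibrating the Rates}

\begin{lemma}\label{lem:calibrate}
For each $a\ge1$ there are reals $0<b_-\le b_+$, with no integer strictly between them, such that for $b\in\{b_-,b_+\}$ the rate $\lambda^{a,b}$ satisfies:
\begin{enumerate}
\item[(i)] $a\alpha+b\beta=(a+b)\ln c_a$;
\item[(ii)] $\alpha\le\beta$ if $b=b_-$, and $\alpha\ge\beta$ if $b=b_+$;
\item[(iii)] $\In(j)<\min(\alpha,\beta)$ for $0\le j<a-1$, and $\Out(j)<\min(\alpha,\beta)$ for $j>a$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\gamma=\ln c_a$ and $F(b)=L(b)-(a+b)\gamma$ for $b\ge0$. The function $F$ is strictly concave, and negative at $0$ and for large $b$. It is non-positive at the integers and vanishes at $r_a-a\ge a+1$. So $\{b\mid F(b)\ge0\}$ is an interval $[b_-,b_+]$ with no integer in its interior. It follows that
\[
b_+-b_-\le1,\qquad b_+\ge a+1,\qquad b_-\ge a.
\]
All sums below run over $\rho=1,\ldots,a$.

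\fbox{(i) and (ii)} As $F(b_\pm)=0$, Fact \ref{fact:costs} gives (i). Consequently
\begin{equation}\label{eq:diff}
a(\alpha-\beta)=(a+b)(\gamma-\beta)=-(a+b)F'(b),
\end{equation}
and (ii) follows from $F'(b_-)\ge0\ge F'(b_+)$.

\fbox{(iii) for $b=b_-$} By (ii) and monotonicity it suffices to prove $\Out(a+1)<\alpha$, that is,
\begin{equation}\label{eq:minus}
\beta-\alpha<\sum\frac1{(\rho+1)(\rho+b)} .
\end{equation}
Since $F(b+1)\le0=F(b)$, we have
$\gamma\ge\sum\ln(1+\frac1{\rho+b})>\beta-\frac12\sum(\rho+b)^{-2}$. By \eqref{eq:diff},
\[
\beta-\alpha<\frac{a+b}{2a}\sum\frac1{(\rho+b)^2}.
\]
For $a=1$ this is \eqref{eq:minus}. For $a\ge2$, the last sum is at most $\frac1b-\frac1{a+b}$, and $b\ge2$. Hence $\beta-\alpha<\frac1{2b}\le\frac1{2(1+b)}+\frac1{3(2+b)}$, which implies \eqref{eq:minus}.

\fbox{(iii) for $b=b_+$} By (ii) and monotonicity it suffices to prove, for $a\ge2$, that $\In(a-2)<\beta$. Since $(a-1)\In(a-2)=a\alpha-\phi(\frac1{1+b})$, this is equivalent to
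\[
a(\alpha-\beta)+\beta<\phi\Big(\frac1{1+b}\Big).
\]

Let first $a\ge4$. From $F(b-1)\le0=F(b)$ and the trapezoid rule for the convex function $1/u$ we get
\[
\gamma\le\ln\frac{a+b}{b}\le\beta+\frac1{2b}-\frac1{2(a+b)} .
\]
By \eqref{eq:diff}, $a(\alpha-\beta)\le\frac a{2b}$. So it is enough that
\[
\frac a{2b}+\sum\frac1{\rho+b}<\ln(1+b)-\frac b{1+b}.
\]
The left side decreases with $b$ and the right side increases, so we check $b=a+1$. For $a=4$ the two sides are $0.945\ldots$ and $0.958\ldots$, and for $a=5$ they are $0.986\ldots$ and $1.088\ldots$. For $a\ge6$ the left side is below $\frac12+\ln2<1.2$, and the right side is at least $\ln8-\frac78>1.2$.

For $a\in\{2,3\}$ put $b^*=a+\frac32$. The following values are rounded to four decimals.
\[
\begin{array}{ccccc}
\hline
a & L(a+1)/(2a+1) & L(b^*)/(a+b^*) & \In(a-2)\text{ at }b^* & \beta\text{ at }b^*\\
\hline
2 & 0.4605 & 0.4574 & 0.3752 & 0.4040\\
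3 & 0.5079 & 0.5066 & 0.4013 & 0.4690\\
\hline
\end{array}
\]
The concave function $L(b)-(a+b)\frac{L(a+1)}{2a+1}$ vanishes at $a+1$ and is negative at $b^*$, so it is negative from $b^*$ on. It is at least $F$, whence $b_+<b^*$. Now $\In(a-2)$ increases with $b$ and $\beta$ decreases. So the inequality $\In(a-2)<\beta$, which holds at $b^*$, also holds at $b_+$.
\end{proof}

\subsection{Threshold Frameworks}

Once some arguments are accepted, their targets can tolerate fewer further attackers. The induction therefore needs a separate threshold for each argument.

\begin{definition}[Threshold frameworks]
A {\em threshold framework} $\Theta=\langle\A,\to,\theta\rangle$ is a possibly empty $AF$ without self-attacks, together with a map $\theta:\A\to\mathbb{Z}$. A labelling $(I,O)$ is {\em legal} if $|\att{x}\setminus O|<\theta(x)$ for all $x\in I$, and $|\att{x}\cap I|\ge\theta(x)$ for all $x\in O$.

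Let $Y\subseteq S\subseteq\A$. The labelling {\em agrees} with $(S,Y)$ if $I\cap S\subseteq Y\subseteq S\setminus O$. The framework $\Theta_{S,Y}$ is obtained by deleting $S$ and lowering the threshold of each remaining $x$ by $|\att{x}\cap Y|$.
\end{definition}

\begin{fact}\label{fact:restrict}
Let $\F$ be a clashing family of legal labellings of $\Theta$, all of which agree with $(S,Y)$. Their restrictions to $\A\setminus S$ form a clashing family of $|\F|$ legal labellings of $\Theta_{S,Y}$.
\end{fact}

\begin{proof}
Deleting $S$ lowers $|\att{x}\setminus O|$ by at least $|\att{x}\cap Y|$, and lowers $|\att{x}\cap I|$ by at most $|\att{x}\cap Y|$. So legality is preserved. Two labellings that agree with $(S,Y)$ cannot clash on $S$, so their restrictions clash and are distinct.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $k\ge1$, let all thresholds of $\Theta$ be at most $k$, and let $\F$ be a clashing family of legal labellings. Then $|\F|\le c_k^N$. If equality holds, then all thresholds equal $k$, the attack graph is a disjoint union of copies of $K_{r_k}$, and every labelling in $\F$ has $k$ arguments of each copy in and the others out.
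\end{theorem}

\begin{proof}
Write $c=c_k$. We proceed by induction on $N$, the case $N=0$ being trivial. Assume $|\F|\ge c^N$ and draw $(I,O)$ uniformly from $\F$. By Fact \ref{fact:restrict} and the induction hypothesis (IH), for all non-empty $S$ and all $Y\subseteq S$,
\begin{equation}\label{eq:spread}
\Pr[(I,O)\text{ agrees with }(S,Y)]\le c^{N-|S|}/|\F|\le c^{-|S|}.
\end{equation}

\fbox{Bound} We choose for each argument $x$ a rate with $\E\,\cost_x\le\ln c$. Let $a=\theta(x)$, $S_x=\att{x}\cup\{x\}$ and $r=|S_x|$. If $a\le0$ then $x$ is never in, and the zero rate gives it cost $0$. So let $a\ge1$.

Say that $x$ is {\em narrowly in} if $x\in I$ and $|\att{x}\setminus O|=a-1$. The labelling then agrees with $(S_x,Y)$ for $Y=S_x\setminus O$, an $a$-element set containing $x$. Say that $x$ is {\em narrowly out} if $x\in O$ and $|\att{x}\cap I|=a$. The labelling then agrees with $(S_x,Y)$ for $Y=S_x\cap I$, an $a$-element set not containing $x$. If $r<a$ neither case can occur. Otherwise $S_x$ has $\binom ra\le c_a^r\le c^r$ subsets of size $a$, and a fraction $a/r$ of them contain $x$. By \eqref{eq:spread},
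\[
\Pr[x\text{ narrowly in}]\le\frac ar,\qquad \Pr[x\text{ narrowly out}]\le\max\Big(0,1-\frac ar\Big).
\]

Take $b_-$ and $b_+$ from Lemma \ref{lem:calibrate}. Under either of the two rates, $\cost_x$ equals $\alpha$ if $x$ is narrowly in, equals $\beta$ if $x$ is narrowly out, and is strictly smaller than both otherwise. Since $r-a$ is an integer, one of the following cases applies.
\begin{itemize}
\item If $r\ge a+b_+$, use $\lambda^{a,b}$ with $b=b_+$. Then $\alpha\ge\beta$, and
\[
\E\,\cost_x\le\beta+(\alpha-\beta)\Pr[x\text{ narrowly in}]\le\beta+\frac{(\alpha-\beta)a}{a+b}=\ln c_a .
\]
\item If $r\le a+b_-$, use $\lambda^{a,b}$ with $b=b_-$. Then $\beta\ge\alpha$, and
\[
\E\,\cost_x\le\alpha+(\beta-\alpha)\Pr[x\text{ narrowly out}]\le\alpha+\frac{(\beta-\alpha)b}{a+b}=\ln c_a .
\]
\end{itemize}
As $c_a\le c$, Corollary \ref{cor:count} gives $|\F|\le c^N$.

\fbox{Equality} We now know that $|\F|=c^N$, so $\E\,\cost_x=\ln c$ for every $x$. Since $1<c_a<c$ for $1\le a<k$, all thresholds equal $k$. Moreover, the first inequality in the applicable case above is an equality. So in every labelling of $\F$, every argument is narrowly in or narrowly out. It follows that $I\cup O=\A$, and that $|I\cap S_x|=k$ for all $x$.

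Fix $x$ and split $\F$ according to $Y=I\cap S_x$. By Fact \ref{fact:restrict} and IH,
\[
c^N=|\F|\le\binom rk c^{N-r}\le c^N .
\]
Hence $r=r_k$, and every $k$-element set $Y\subseteq S_x$ occurs in exactly $c^{N-r}$ labellings. By the equality clause of IH, all thresholds of $\Theta_{S_x,Y}$ are still $k$. This means that $Y$ attacks nothing outside $S_x$. As $Y$ was arbitrary, no member of $S_x$ attacks anything outside $S_x$.

In particular $x\to y$ implies $y\in\att{x}$. This holds for all $x$, so the attack relation is symmetric, and $S_x$ is the connected component of $x$. Every component is therefore a copy of $K_{r_k}$.
\end{proof}

\subsection{The Bound for Graded Semantics}

\begin{theorem}\label{thm:main}
Let $\Delta$ be an $AF$ with $N$ arguments.
\begin{enumerate}
\item[(i)] If $m\le\ell\le n$, then $|\stb_{\ell mn}(\Delta)|\le|\prf_{\ell mn}(\Delta)|\le c_m^N$.
\item[(ii)] For every $k\ge1$ the following are equivalent: $|\prf_{kkk}(\Delta)|=c_k^N$; $|\stb_{kkk}(\Delta)|=c_k^N$; $\Delta$ is a disjoint union of copies of $K_{r_k}$.
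\end{enumerate}
\end{theorem}

\begin{proof}
\fbox{(i)} Delete the self-attacks and give every argument threshold $m$. The labellings of Lemma \ref{lem:labels} are legal because $n\ge m$. Apply Theorem \ref{thm:threshold} and Fact \ref{fact:stable}.

\fbox{(ii)} A union of copies of $K_{r_k}$ has $c_k^N$ stable extensions. By (i), a framework with $c_k^N$ stable extensions has $c_k^N$ preferred ones. Suppose finally that $|\prf_{kkk}(\Delta)|=c_k^N$. By Theorem \ref{thm:threshold}, $\Delta$ is a union of copies of $K_{r_k}$ up to self-attacks, and every preferred extension takes $k$ arguments from each copy. There are just $c_k^N$ such sets, so all of them are preferred. A self-attacking argument would belong to one of them and have $k$ attackers in it, against $k$-conflict-freeness.
\end{proof}

Padding with isolated arguments shows that, for every $N$, the largest number of $kkk$-stable or $kkk$-preferred extensions lies between $c_k^{N-r_k}$ and $c_k^N$.

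\section{Separating the Parameters $m$ and $n$}\label{sec:gap}

Call $g=n-m+1$ the {\em gap}. In a stable extension, a non-member has at least $g$ more accepted attackers than a member has. A clique produces a difference of only one. A difference of $g$ can be obtained by placing each argument in $g$ cliques at once, and we show that this is asymptotically the best one can do.

\begin{definition}[Growth rate]
For $S\in\{\stb,\prf\}$, let $\Gamma^S_{\ell mn}$ be the supremum of $|S_{\ell mn}(\Delta)|^{1/N}$ over all non-empty $AF$s.
\end{definition}

Throughout this section $g\ge1$ is fixed, $n$ is large, $m=n-g+1$ and $m\le\ell\le n$. Implied constants depend only on $g$.

\subsection{Products of Cliques}

\begin{lemma}\label{lem:lower}
$\ln\Gamma^{\stb}_{\ell mn}\ge\ln2-\frac{g^2\ln n}{4n}-O(1/n)$.
\end{lemma}

\begin{proof}
Let $r=\lfloor 2n/g-n^{2/3}\rfloor$. The grid $\{1,\ldots,r\}^g$ has $P=gr^{g-1}$ axis-parallel lines. The {\em profile} of a subset $Y$ of the grid lists the numbers $s_T=|Y\cap T|$ for all lines $T$.

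\fbox{First}, we find a popular profile. Let $Y$ be uniformly random. By Hoeffding's inequality $\Pr[s_T>n/g]\le\exp(-n^{1/3}/4)$ for each $T$. Also $\E|s_T-r/2|\le\sqrt r/2$. By the union bound and Markov's inequality, with probability at least $1/4$,
\[
s_T\le n/g\ \text{ for all }T\qquad\text{and}\qquad\sum_T|s_T-r/2|\le P\sqrt r .
\]
The number of integer vectors meeting the second condition is at most
\[
e^P\Big(\sum_{s\in\mathbb{Z}}e^{-|s-r/2|/\sqrt r}\Big)^P\le\big(e(2+2\sqrt r)\big)^P\le(11\sqrt r)^P .
\]
So some profile $(s_T)$ with all $s_T\le n/g$ is shared by $W\ge\frac14\,2^{r^g}(11\sqrt r)^{-P}$ sets.

\fbox{Second}, we make all these sets stable. Let distinct grid points attack each other when they lie on a common line. Add $n$ unattacked arguments, and let exactly $n-\sum_{T\ni x}s_T$ of them attack the grid point $x$. Let $X$ consist of the unattacked arguments and a set $Y$ with the chosen profile. A grid point outside $Y$ has exactly $n$ attackers in $X$, and a point of $Y$ has $n-g=m-1$. By Fact \ref{fact:stable}, $X$ is $\ell mn$-stable.

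If $j$ copies of the grid share the unattacked arguments, we obtain at least $W^j$ stable extensions on $jr^g+n$ arguments. Letting $j\to\infty$,
\[
\ln\Gamma^{\stb}_{\ell mn}\ge\frac{\ln W}{r^g}\ge\ln2-\frac gr\ln(11\sqrt r)-\frac{\ln4}{r^g}.
\]
The claim follows from $g/r=\frac{g^2}{2n}(1+O(n^{-1/3}))$.
\end{proof}

\subsection{Time-Dependent Rates}

For the upper bound, the agent treats the accepted attackers of an argument as evidence on whether their final number will be $m-1$ or $n$. The weight of this evidence depends on the time elapsed.

\begin{lemma}\label{lem:upper}
$\ln\Gamma^{\prf}_{\ell mn}\le\ln2-\frac{g^2\ln n}{4n}+O(1/n)$.
\end{lemma}

\begin{proof}
\fbox{The rate} Write $z=e^{-t}$. Let $\Lambda=\binom{n-i}g\binom ng^{-1}z^{-g}$ for $i<m$, and $\Lambda=0$ otherwise. Then
\begin{equation}\label{eq:ratio}
\Pr[B_{m-1,t}=i]=\Lambda\cdot\Pr[B_{n,t}=i].
\end{equation}
For $w>0$ put $y=wz\Lambda$, and give every argument the rate $\lambda(t,i)=y/(1+y)$. In the rest of the proof, $\E$ averages over $i$ distributed as $B_{m-1,t}$. Using \eqref{eq:ratio} for the second formula,
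\[
\In(m-1)=\int_0^1\E\Big[\ln\Big(1+\frac1y\Big)-\frac1{1+y}\Big]dz,\qquad
\Out(n)=\int_0^1\E\,\frac w{1+y}\,dz .
\]
Since $y\ge w/\binom ng$ for $i<m$, both are finite and continuous in $w$. As $w$ grows from $0$ to $\infty$, the first decreases from $\infty$ to $0$ and the second increases from $0$. Fix $w$ so that they have a common value $C$. By Lemma \ref{lem:labels}, after deleting self-attacks, every argument costs at most $C$ in the labelling of every preferred extension. So $\ln\Gamma^{\prf}_{\ell mn}\le C$ by Corollary \ref{cor:count}.

Put $p=w/(1+w)$ and $H(p)=-p\ln p-(1-p)\ln(1-p)$. Forming $\In(m-1)+\Out(n)/w$ gives the first identity below, and direct integration gives the second:
\[
C=p\int_0^1\E\ln\Big(1+\frac1y\Big)dz,\qquad H(p)=p\int_0^1\ln\Big(1+\frac1{wz}\Big)dz .
\]
By \eqref{eq:ratio} we have $\E[1/\Lambda]\le1$, so Jensen's inequality gives $C\le H(p)$. If $w>2$ then $C\le H(2/3)<\ln2$, and we are done. So let $w\le2$. Write $\ln(1+1/y)=\ln(1+y)-\ln(wz)-\ln\Lambda$ and apply Jensen's inequality to the first term. This yields $C\le H(p)-pK+pR$, where
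\[
K=\int_0^1\E\ln\Lambda\,dz,\qquad R=\int_0^1\ln\frac{1+wz\,\E\Lambda}{1+wz}\,dz .
\]

\fbox{Estimating $K$} With $u=m-1-i$ we have $\Lambda=z^{-g}\prod_{j=1}^g\frac{u+j}{m-1+j}$. By \eqref{eq:beta}, each value $u=0,\ldots,m-1$ has total weight $1/m$ in the integral. By Stirling's formula,
\begin{align*}
K&=\frac1m\sum_{j=1}^g\Big(m+\ln\frac{(m-1+j)!}{(j-1)!}-m\ln(m-1+j)\Big)\\
 &=\frac1m\sum_{j=1}^g\Big(\big(j-\tfrac12\big)\ln n+O(1)\Big)=\frac{g^2\ln n}{2n}+O(1/n).
\end{align*}

\fbox{Estimating $R$} The variable $u$ is binomial with parameters $m-1$ and $z$, and $n-i=u+g$. Vandermonde's identity gives
\[
\E\Lambda=\sum_{j=0}^g\binom gj\binom{m-1}{g-j}\binom ng^{-1}z^{-j}\le1+\kappa\sum_{j=1}^g(nz)^{-j},
\]
for a constant $\kappa$ depending only on $g$. For $z\ge1/n$ the integrand of $R$ is thus at most $2\kappa g/n$. For $z<1/n$ it is at most $\ln(1+2\kappa g(nz)^{-g})$, whose integral over $(0,1/n)$ is $O(1/n)$. Hence $R\le O(1/n)$.

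Finally, the maximum of $H(p)-pK$ over $p$ is $\ln(1+e^{-K})=\ln2-K/2+O(K^2)$, which proves the claim.
\end{proof}

Since $\Gamma^{\stb}_{\ell mn}\le\Gamma^{\prf}_{\ell mn}$ by Fact \ref{fact:stable}, the two lemmas combine as follows.

\begin{theorem}\label{thm:gap}
Fix $g\ge1$, and let $m=n-g+1$ and $m\le\ell\le n$. For $S\in\{\stb,\prf\}$, as $n\to\infty$,
\[
\Gamma^S_{\ell mn}=2-\frac{g^2\ln n}{2n}+O(1/n).
\]
\end{theorem}

\begin{corollary}
$c_k=2-\frac{\ln k}{2k}+O(1/k)$ and $r_k=2k+\frac12\ln k+O(1)$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, $c_k=\Gamma^{\stb}_{kkk}$, so the first claim is the case $g=1$. Writing $c_k=2-\varepsilon$, Fact \ref{fact:constants} gives $r_k=k(2+\varepsilon+O(\varepsilon^2))+O(1)$.
\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Counting Extensions in Abstract Argumentation}

Baumann and Strass \cite{baumann} determined the maximal number of Dung stable extensions, and Dunne et al.\ \cite{dunne} treated preferred extensions among others. The bound of Theorem \ref{thm:main} for $k=1$ is theirs. Gaspers and Li \cite{gaspers} study how the number of preferred extensions depends on the presence of mutual attacks, and Ulbricht \cite{ulbricht} settles the case of complete extensions. The work on graded semantics in \cite{gm,tan} concerns the existence, construction and structure of extensions, and rankings of arguments. We know of no earlier study of their number.

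\subsection{Graded Extensions in Extremal Graph Theory}

In a symmetric framework without self-attacks, the $kkk$-stable extensions are the $k$-dominating sets that induce a subgraph of maximum degree below $k$. Favaron \cite{favaron} proved that such sets always exist. For $k=2$ they are among the maximal dissociation sets, of which Tu, Li and Du \cite{tu} proved that there are at most $10^{N/5}=c_2^N$. This is the closest exact result we know beyond \cite{moon}. It implies our bound for $222$-stable extensions of symmetric frameworks. It counts a larger class of sets, so it does not follow from ours. Its proof is a case analysis on degrees, specific to $k=2$ and to undirected graphs.

For general $k$ and directed attacks, the complement of a $kkk$-stable extension is a minimal hitting set of the sets $\{x\}\cup T$, where $T\subseteq\att{x}$ and $|T|=k$. The bound of Fomin et al.\ \cite{fomin} on minimal hitting sets then gives at most $(2-\frac1{k+1})^{N+o(N)}$ stable extensions. Theorem \ref{thm:main} replaces this base by the exact one, whose distance from $2$ is larger by a factor asymptotic to $\frac12\ln k$, and it covers preferred extensions as well.

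The $11n$-stable extensions of symmetric frameworks are the $n$-dominating independent sets studied by Nagy \cite{nagy} and Gerbner et al.\ \cite{gerbner}. Product graphs already serve as a construction in \cite{nagy}. In that problem the gap equals $n$, so it lies outside the scope of Theorem \ref{thm:gap}, and we do not improve on those papers.

\subsection{Discussion}

The idea of bounding the number of solutions by generating them in a random order, and charging each variable separately, is borrowed from the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{ppz} and from Radhakrishnan's entropy proof of Bregman's theorem \cite{radha}. The change of measure in Lemma \ref{lem:process} is a standard device for jump processes. Our process differs from those two proofs in that it reveals acceptances only. Rejected attackers are never seen, and so the costs do not depend on the number of attackers, which is unbounded in our problem. The remaining difference between the real and the integer optimum is removed by feeding the induction hypothesis back into the costs through \eqref{eq:spread}.

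\section{Conclusions and Future Work}\label{sec:end}

\paragraph{Summary}
At every grade $\ell=m=n=k$, a framework has at most $c_k^N$ stable or preferred extensions. The bound is reached exactly when the debate splits into unrelated groups of $r_k$ mutual rivals, so the framework of Example \ref{ex:rivals} is the unique worst case of its size. For a fixed gap $g$ and large parameters, the distance of the growth rate from $2$ is asymptotically multiplied by $g^2$.

\paragraph{Future work}
When $r_k$ does not divide $N$, our bounds determine the maximum only up to a factor depending on $k$. For $m<n$ we have not determined the exact growth rates, and we do not know whether they coincide for stable and preferred extensions. Finally, the method requires labellings that clash. It therefore does not cover graded complete extensions, nor preferred extensions outside the range $m\le\ell\le n$. A graded counterpart of Ulbricht's theorem \cite{ulbricht} would be a natural next step.

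\appendix

\section*{Appendix. Proofs of Section \ref{sec:prelim}}

\begin{proof}[Proof of Fact \ref{fact:stable}]
\fbox{(i)} The inclusions of $X$ in $\nt_\ell(X)$, $\nt_m(X)$ and $\nt_n(X)$ say that members have fewer than $\mu$ attackers in $X$. The inclusions of $\nt_m(X)$ and $\nt_n(X)$ in $X$ say that non-members have at least $\nu$.
\fbox{(ii)} A stable extension $X$ satisfies $\df(X)=\nt_m(X)=X$, so it is complete. Any proper superset contains an argument with at least $n\ge\ell$ attackers in $X$, and so is not $\ell$-conflict-free.
\end{proof}

\begin{proof}[Proof of Fact \ref{fact:constants}]
The quantity $\binom rk^{1/r}$ equals $1$ at $r=k$, lies strictly between $1$ and $2$ for $r>k$, and tends to $1$. So the maximum exists and $1<c_k<2$. Let $r$ attain it. Comparing $\binom rk=c_k^r$ with $\binom{r\pm1}k\le c_k^{r\pm1}$ gives
\[
\frac{r+1}{r+1-k}\le c_k\le\frac r{r-k},\qquad\text{that is,}\qquad r\le\frac{kc_k}{c_k-1}\le r+1 .
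\]
If there were two maximisers, then $kc_k/(c_k-1)$ would be an integer and $c_k$ would be rational. As $c_k^r$ is an integer, $c_k$ would be an integer too, which is impossible.

Since $c_k<2$, we have $r+1>2k$. If $r=2k$, then
\[
\binom{2k}k\ge\Big(\frac{2k+1}{k+1}\Big)^{2k}=4^k\Big(1+\frac1{2k+1}\Big)^{-2k}>\frac{4^k}e .
\]
The first inequality fails for $k=1,2$. For $k\ge3$ we have $\binom{2k}k\le\frac5{16}4^k<4^k/e$. Hence $r\ge2k+1$. Finally, $\binom{r+1}{k+1}=\frac{r+1}{k+1}c_k^r\ge2c_k^r>c_k^{r+1}$, so $c_{k+1}>c_k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{baumann} R.~Baumann, H.~Strass, On the maximal and average numbers of stable extensions, in: Theory and Applications of Formal Argumentation (TAFA 2013), Springer, 2014.

\bibitem{caminada} M.~Caminada, On the issue of reinstatement in argumentation, in: Proceedings of JELIA 2006, Springer, 2006.

\bibitem{dung} P.~M. Dung, On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games, Artificial Intelligence 77 (1995) 321--357.

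\bibitem{dunne} P.~E. Dunne, W.~Dvo\v{r}\'ak, T.~Linsbichler, S.~Woltran, Characteristics of multiple viewpoints in abstract argumentation, Artificial Intelligence 228 (2015) 153--178.

\bibitem{favaron} O.~Favaron, On a conjecture of Fink and Jacobson concerning $k$-domination and $k$-dependence, Journal of Combinatorial Theory, Series B 39 (1985) 101--102.

\bibitem{fomin} F.~V. Fomin, S.~Gaspers, D.~Lokshtanov, S.~Saurabh, Exact algorithms via monotone local search, Journal of the ACM 66 (2019).

\bibitem{gaspers} S.~Gaspers, R.~Li, Enumeration of preferred extensions in almost oriented digraphs, arXiv:1907.01006, 2019.

\bibitem{gerbner} D.~Gerbner, B.~Keszegh, A.~Methuku, B.~Patk\'os, M.~Vizer, An improvement on the maximum number of $k$-dominating independent sets, arXiv:1709.04720, 2017.

\bibitem{gm} D.~Grossi, S.~Modgil, On the graded acceptability of arguments in abstract and instantiated argumentation, arXiv:1811.03355, 2018.

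\bibitem{moon} J.~W. Moon, L.~Moser, On cliques in graphs, Israel Journal of Mathematics 3 (1965) 23--28.

\bibitem{nagy} Z.~L. Nagy, On the number of $k$-dominating independent sets, arXiv:1504.03224, 2015.

\bibitem{ppz} R.~Paturi, P.~Pudl\'ak, F.~Zane, Satisfiability coding lemma, Chicago Journal of Theoretical Computer Science (1999).

\bibitem{radha} J.~Radhakrishnan, An entropy proof of Bregman's theorem, Journal of Combinatorial Theory, Series A 77 (1997) 161--164.

\bibitem{tan} L.~Tan, Z.~Zhu, J.~Zhang, More on extension-based semantics of argumentation, arXiv:2012.10592, 2020.

\bibitem{tu} J.~Tu, Y.~Li, J.~Du, Maximal and maximum dissociation sets in general and triangle-free graphs, arXiv:2103.01402, 2021.

\bibitem{ulbricht} M.~Ulbricht, On the maximal number of complete extensions in abstract argumentation frameworks, in: Proceedings of KR 2021.

\end{thebibliography}

\end{document}
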